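# Semidefinite least-squares and convex trace minimization with low-rank constraints in nearly cubic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $\operatorname{tr}\varphi(X)-\langle C,X\rangle$ over symmetric $n\times n$ matrices, under affine constraints whose matrices have total rank $r$. Here $\varphi$ is any Lipschitz convex function on a bounded interval, known only through its values. Assuming strict feasibility and independent constraints, we give a randomized algorithm that needs $(n+r)^3$ operations, up to a factor polylogarithmic in the dimension, the accuracy and the conditioning of the data. The count is in exact arithmetic and uses no fast matrix multiplication. In particular, the nearest correlation matrix to an arbitrary symmetric matrix costs no more than a polylogarithmic number of spectral decompositions. The proof approximates the duality gap by the trace of the positive part of a single matrix pencil, and minimizes this trace by low-rank updates.

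## 1. Introduction

### 1.1. The price of affine constraints

One spectral decomposition, costing $O(n^3)$ operations, projects a matrix onto the positive semidefinite cone. Malick [Mal04] showed how to add affine constraints by dualizing them. For the nearest correlation matrix problem he observed a total cost of order $n^3$ on random data. He also observed that the number of iterations grows considerably when the input is far from the feasible set. Interior-point methods are almost insensitive to this distance, but their standard bound allows $\sqrt n$ iterations of at least cubic cost.

We prove that a nearly cubic cost can be guaranteed for strictly feasible problems whose constraints have total rank $O(n)$. The size of the input enters only through its logarithm. Moreover, neither the squared norm nor the cone is essential: the same bound holds for every Lipschitz convex trace function. For that class, the best bound we know of comes from cutting-plane methods and amounts to about $n$ spectral decompositions.

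Section 2 leaves out the affine constraints and proves an approximation theorem for the Fenchel gap of a trace function. Section 3 restores the constraints and reduces the problem to one dual subproblem. Section 4 gives an algorithm for this subproblem. Section 5 returns to least-squares and compares the result with existing methods.

### 1.2. Basic notation

The space $\mathcal S_n$ of symmetric matrices carries the trace scalar product. We use the following conventions.

- $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the Frobenius, spectral and nuclear norms, and $|\cdot|$ is the Euclidean norm.
- $M_+$ is the positive part of $M$, and $M_-=M_+-M\succeq0$. Recall that $\operatorname{tr}M_+=\max\{\langle Q,M\rangle:0\preceq Q\preceq I\}$.
- An *operation* is an exact arithmetic operation, a comparison, a square root or a Gaussian draw. As is customary, a spectral decomposition of order $k$ is charged $O(k^3)$ operations.

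### 1.3. Formulation

Let $\mathcal AX=(\langle A_i,X\rangle)_{i\le m}$. Each $A_i$ is given as a sum of terms $\pm vv^\top$, with $r$ terms in all. Put $d=n+r$. We study

$$\min\{F(X):=\operatorname{tr}\varphi(X)-\langle C,X\rangle\ :\ \mathcal AX=b,\ -I\preceq X\preceq I\}.\tag{1.1}$$

Any other bounded interval reduces to $[-1,1]$ by an affine change of variable. With $\psi(\lambda)=\max_{|\tau|\le1}\{\tau\lambda-\varphi(\tau)\}$, the dual function is

$$\theta(y)=b^\top y-\operatorname{tr}\psi(C+\mathcal A^*y).$$

We assume that a number $\kappa\ge2$ is known such that:

- **(A1)** $\varphi$ is convex and $\kappa$-Lipschitz on $[-1,1]$;
- **(A2)** $\|C\|\le\kappa$, and $|y|/\kappa\le\|\mathcal A^*y\|\le\kappa|y|$ for all $y$;
- **(A3)** some $\bar X$, not necessarily known, satisfies $\mathcal A\bar X=b$ and $\|\bar X\|_2\le1-1/\kappa$.

Given $\varepsilon\in(0,1)$, let $L$ be $\lceil\log_2(d\kappa/\varepsilon)\rceil$ plus a sufficiently large absolute integer. All implied constants are absolute.

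**Theorem 1.1.** *Under (A1)–(A3), a randomized algorithm returns, with probability at least $1-\varepsilon$, a feasible $X$ and a vector $y$ such that $F(X)-\theta(y)\le\varepsilon$. It uses $d^3L^{O(1)}$ operations and $nL^{O(1)}$ evaluations of $\varphi$.*

## 2. The Fenchel gap of a trace function

Fix $X_0$ with $\|X_0\|_2\le1$, and set

$$G(M)=\operatorname{tr}\psi(M)+\operatorname{tr}\varphi(X_0)-\langle X_0,M\rangle\ \ge0 .$$

Let $\varepsilon_0<1$ be a power of two and $\ell=\lceil\log_2(4n\kappa/\varepsilon_0)\rceil$. This section proves the following result.

**Theorem 2.1.** *Assume (A1). There are a number $\chi=\ell^{O(1)}$ and an affine map $\mathcal L$ such that, for all $M\in\mathcal S_n$,*

$$G(M)-\chi\varepsilon_0(\|M\|_1+\kappa n)\le\operatorname{tr}\mathcal L(M)_+\le\chi\,G(M).$$

*The matrix $\mathcal L(M)$ is block diagonal, with blocks of order at most $n$ and total order $n\ell^{O(1)}$. In each block, the linear part of $\mathcal L$ sends $vv^\top$ to a signed sum of at most two rank-one terms. The map is explicit, given a spectral decomposition of $X_0$ and $n\ell^{O(1)}$ values of $\varphi$.*

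### 2.1. Decomposition into bands

Work in a basis where $X_0=\operatorname{Diag}x$ with $x_1\ge\dots\ge x_n$. Let $c(\tau)\in[-\kappa,\kappa]$ be a nondecreasing selection of subgradients of $\varphi$. The scalar gap is

$$\pi(t,\lambda):=\psi(\lambda)+\varphi(t)-t\lambda=\int_t^1(\lambda-c(\tau))_+\,d\tau+\int_{-1}^t(\lambda-c(\tau))_-\,d\tau.\tag{2.1}$$

Halve $\{1,\dots,n\}$ recursively into intervals. This gives a tree with at most $\ell$ levels. For a node $J$ with children $J',J''$, choose $\tau_J$ so that $x_a\ge\tau_J$ on $J'$ and $x_a\le\tau_J$ on $J''$. For a leaf $J=\{a\}$, put $\tau_J=x_a$.

Let $M_J$ be the principal submatrix on $J$, and let $G_J=\sum_{a\in J}[\pi(x_a,M_J)]_{aa}$. At the root, $G_J=G$. By (2.1),

$$G_J-G_{J'}-G_{J''}=\int_{-1}^1e_J(\tau)\,d\tau,\tag{2.2}$$

where, with $c=c(\tau)$,

$$e_J(\tau)=\operatorname{tr}(M_J-cI)_--\operatorname{tr}(M_{J'}-cI)_--\operatorname{tr}(M_{J''}-cI)_-\ \ge0.$$

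In particular, the $G_J$ on any one level sum to at most $G$.

Put $R=1000\ell^3$ and $K=3R\ell$. A *band* $\beta$ consists of a node $J$ and an interval

$$(t,t+w)\subset[-1,1],\qquad t=\tau_J+jw,$$

where $j$ is an integer with $-K\le j<K$ and the width $w=w_\beta\in[\varepsilon_0,2]$ is a power of two. Its *upper* indices are the $a\in J$ with $x_a\ge t+w$. Its *lower* indices are those with $x_a\le t$. Its slope is $c_\beta=(\varphi(t+w)-\varphi(t))/w$. Define

$$h_\beta(M)=\max_{0\preceq Q\preceq I}\langle Q-P_\beta,\,M-c_\beta I\rangle,\tag{2.3}$$

where $Q$ is supported on the upper and lower indices, and $P_\beta$ projects onto the upper ones.

**Lemma 2.2.** *The function $h=\sum_\beta w_\beta h_\beta$ satisfies*

$$h\le\ell^{O(1)}G,\qquad G\le\ell^{O(1)}\bigl(h+\varepsilon_0(\|M\|_1+\kappa n)\bigr).$$

*Proof.* Let $P^\tau$ project onto $\{a\in J:x_a>\tau\}$. By (2.1),

$$G_J=\int_{-1}^1\max_{0\preceq Q\preceq I}\langle Q-P^\tau,M_J-c(\tau)I\rangle\,d\tau .$$

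For $\tau$ in a band, the integrand is at least the maximum (2.3) with $c(\tau)$ in place of $c_\beta$. That maximum is convex in the slope, so Jensen's inequality gives $w_\beta h_\beta\le G_J$. Summing proves the first inequality.

For the second, we bound $e_J(\tau)$ when $\tau\le\tau_J-K\varepsilon_0$. The case $\tau\ge\tau_J+K\varepsilon_0$ follows by changing signs. Choose the power of two $w$ with $Kw\le\tau_J-\tau<2Kw$. In Steps 1–3, write $M$ for $M_J$ and $c$ for $c(\tau)$, and let $Q$ be the spectral projector of $M$ on $(-\infty,c)$.

*Step 1: an interval on which the slope varies little.* Cut $[\tau_J-Kw,\tau_J]$ into $\ell$ intervals of length $3Rw$. On this range, $c(\cdot)-c+\varepsilon_0$ is nondecreasing and lies between $\varepsilon_0$ and $2^\ell\varepsilon_0$. It therefore at most doubles on one of the intervals. If $c^-\le c^+$ are the values of $c(\cdot)$ at the endpoints of that interval, then

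$$g:=c^+-c^-\le c^--c+\varepsilon_0 .$$

The middle third of the interval consists of $R$ bands $(t_{i-1},t_i)$, $1\le i\le R$. Their slopes lie in $[c^-,c^+]$. Let $P_i$ project onto the indices with $t_{i-1}<x_a\le t_i$. Let $P_0$ and $P_{R+1}$ project onto all smaller and all larger values respectively. We write $P_{\ge i}$, $P_{<i}$ and so on for sums of these projectors.

Set

$$A=(M-c^+I)_+,\qquad B=(M-c^-I)_-,\qquad \Gamma=\frac{G_J}{Rw}+\varepsilon_0|J|.$$

We have $AQ=0$ and $B\succeq(c^--c)Q$. Integrating (2.1) over the two outer thirds of the interval gives

$$\langle P_{\le R},A\rangle\le\Gamma,\qquad\langle P_{\ge1},B\rangle\le\Gamma,\qquad g\langle P_{\ge1},Q\rangle\le\Gamma.\tag{2.4}$$

*Step 2: a cut.* The numbers $a_i=\langle P_i,A+B+gQ\rangle$, $1\le i\le R$, sum to at most $3\Gamma$. Choose $2\le i\le R$ with $a_{i-1}+a_i\le6\Gamma/R$. Expand

$$\operatorname{tr}(M-cI)_-=\langle P_{<i}QP_{<i},cI-M\rangle+\langle P_{\ge i}QP_{\ge i},cI-M\rangle-2\langle P_{\ge i}QP_{<i},M\rangle .$$

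The first term is at most $\operatorname{tr}(M_{J''}-cI)_-$. The second is at most $h_\beta$ for band $i-1$: test (2.3) with $P_\beta-P_{\ge i}QP_{\ge i}$ and use $c\le c_\beta$. For the third, write

$$P_{\ge i}QP_{<i}=P_iQP_{i-1}+P_{>i}QP_{<i}+P_iQP_{<i-1}.$$

We have $M-c^-I=A-B+M'$ with $0\preceq M'\preceq gI$. Cauchy–Schwarz, applied to each of these three parts, gives

$$2|\langle P_iQP_{i-1},M\rangle|\le a_{i-1}+a_i\le6\Gamma/R .$$

*Step 3: the two other rectangles.* Each has the form $V=P'QP''$, with rows among the upper indices and columns among the lower indices of a band $\beta$ (band $i$ or $i-1$). From (2.4),

$$\langle VV^\top,A\rangle\le\Gamma,\qquad\langle V^\top V,B\rangle\le4\Gamma,\qquad g\|V\|^2\le\Gamma .$$

For the first bound with $P'=P_{>i}$, use $A^{1/2}P_{>i}Q=-A^{1/2}P_{\le i}Q$. For the second, write $V^\top=QP'-(I-P'')QP'$. Here $Q$ commutes with $B$, and both $P'$ and $I-P''$ are dominated by $P_{\ge1}$. The remaining cases are immediate.

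With $s=1/R$, the matrix

$$P_\beta-s(V+V^\top)-2s^2VV^\top+2s^2V^\top V$$

is admissible in (2.3). Indeed, in the singular bases of $V$, its nontrivial blocks have trace $1$ and determinant $u^2(1-4u^2)$ with $0\le u\le s$. Since $M-c_\beta I\preceq A+gI$ and $c_\beta I-M\preceq B+gI$, we obtain

$$-2\langle V,M\rangle\le Rh_\beta+14\Gamma/R.$$

Altogether,

$$e_J(\tau)\le(2R+1)\sum h_\beta+34\Gamma/R,\tag{2.5}$$

where the sum runs over the bands of $J$ of width $w$.

*Step 4: summation.* On each side of $\tau_J$, the values of $\tau$ that lead to a given $w$ have measure at most $Kw$. There are at most $\ell$ widths and $\ell$ levels. After integration, the terms containing $G_J$ in (2.5) therefore total at most

$$2\ell^2\cdot34K\,G/R^2\le G/2.$$

For $|\tau-\tau_J|<K\varepsilon_0$, use $e_J(\tau)\le2\|M_J\|_1$.

At a leaf, $G_J$ is the maximum of the concave function $\tau\mapsto(\tau-x_a)M_{aa}-\varphi(\tau)+\varphi(x_a)$, which vanishes at $x_a$. If a maximizer is within $\varepsilon_0$ of $x_a$, then $G_J\le\varepsilon_0(|M_{aa}|+\kappa)$. Otherwise, rounding its distance from $x_a$ down to a power of two gives a band with $G_J\le2w_\beta h_\beta$. Summing (2.2) over the tree completes the proof. ∎

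### 2.2. From bands to a positive part

For a band $\beta$, restrict $M-c_\beta I$ to its upper and lower indices, and define

$$M_\beta=\begin{pmatrix}M_1&M_0\\M_0^\top&M_2\end{pmatrix},\qquad
\mathcal L_{\beta,\rho}(M)=\begin{pmatrix}-\rho^2M_1&\rho M_0\\\rho M_0^\top&\rho^2M_2\end{pmatrix}.$$

Here $\rho$ runs over the powers of two in $[\varepsilon_0,1]$.

**Lemma 2.3.** *We have $\operatorname{tr}(\mathcal L_{\beta,\rho})_+\le2h_\beta$ and $h_\beta\le6\sum_\rho\operatorname{tr}(\mathcal L_{\beta,\rho})_++\varepsilon_0\|M_\beta\|_1$.*

*Proof.* Let $0\preceq Q\preceq I$ have blocks $Q_1,Q_0,Q_2$, and put

$$Q'=P_\beta+\tfrac12\begin{pmatrix}-\rho^2Q_1&\rho Q_0\\\rho Q_0^\top&\rho^2Q_2\end{pmatrix}.$$

Then $Q'\succeq\frac12\Sigma Q\Sigma$ for $\Sigma=\operatorname{Diag}(I,\rho I)$. Likewise $I-Q'\succeq\frac12\Sigma Q\Sigma$ for $\Sigma=\operatorname{Diag}(\rho I,-I)$. Testing (2.3) with $Q'$ gives the first inequality.

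The maximum (2.3) is attained at a projector $Q$. By the normal form of a pair of projectors [Hal69], $Q-P_\beta$ is an orthogonal sum of pieces

$$-uu^\top,\qquad vv^\top,\qquad\text{or}\qquad s^2(vv^\top-uu^\top)+s\sqrt{1-s^2}\,(uv^\top+vu^\top).$$

Here $0<s<1$, and the unit vectors $u$ and $v$ are supported on upper and lower indices respectively. The pieces with $s<\varepsilon_0$ together have spectral norm at most $\varepsilon_0$.

To the first two kinds of piece, assign $\rho=1$ and the test matrix $uu^\top$ or $vv^\top$. To each remaining piece, assign $\rho\in(s/2,s]$ and the test matrix on $\operatorname{span}(u,v)$ with diagonal entries $s^2/\rho^2$ and off-diagonal entry $s\sqrt{1-s^2}/\rho$.

Each test matrix lies between $0$ and $6I$. Its scalar product with $\mathcal L_{\beta,\rho}$ equals that of its piece with $M_\beta$. The test matrices have orthogonal ranges, which gives the second inequality. ∎

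Theorem 2.1 follows by taking $\mathcal L$ to be $\ell^{O(1)}$ times the direct sum of the $w_\beta\mathcal L_{\beta,\rho}$.

## 3. Lagrangian duality

When $X_0$ is feasible, its Fenchel gap is the duality gap:

$$G(C+\mathcal A^*y)=F(X_0)-\theta(y).\tag{3.1}$$

This leads us to minimize $D(y)=\operatorname{tr}\mathbf M(y)_+$, where $\mathbf M(y)=\mathcal L(C+\mathcal A^*y)$. A constant-factor answer with a multiplier will suffice. Section 4 proves the following.

**Theorem 3.1.** *Let $\mathbf M(y)$ be an affine block-diagonal pencil of total order $dL^{O(1)}$, with blocks of order at most $n$. In each block, let the linear coefficients be given by at most $2r$ signed rank-one terms in all. Suppose that the coefficients have norm at most $2^{O(L)}$, and that*

$$D(y)\ge2^{-O(L)}|y|-2^{O(L)}\quad\text{for all }y.\tag{3.2}$$

*Let $2^{-O(L)}\le D(y_0)\le2^{O(L)}$. In $d^3L^{O(1)}$ operations, and with probability at least $1-2^{-3L}$, one can find either*

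*(a) a point $y$ with $D(y)\le(1-\frac1{4L^2})D(y_0)$; or*

*(b) a matrix $0\preceq\Lambda^\sharp\preceq32I$ such that $\langle\Lambda^\sharp,\mathbf M(y)\rangle$ does not depend on $y$ and is at least $D(y_0)/4$.*

*Proof of Theorem 1.1.* Suppose first that $\bar X$ is known. From a feasible $X$, initially $\bar X$, form

$$X_0=(1-2^{-3L})X+2^{-3L}\bar X.$$

By (2.1), $G(M)\ge2^{-3L}\kappa^{-1}(\|M\|_1-\kappa n)$. We can thus choose $\varepsilon_0=2^{-O(L)}$ so that the error term in Theorem 2.1 is at most $G/2+\varepsilon/4$. After doubling $\mathcal L$ and $\chi$,

$$G(M)-\varepsilon/2\le\operatorname{tr}\mathcal L(M)_+\le\chi G(M),\qquad\chi=L^{O(1)}.\tag{3.3}$$

Together with (A2), this also gives (3.2).

Starting from $y=0$, apply Theorem 3.1 until $D(y)\le\varepsilon/2$ or case (b) occurs. This takes $O(L^3)$ calls. In the first event, return $(X_0,y)$. Its duality gap is at most $\varepsilon$ by (3.1) and (3.3).

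In the second event, write

$$\frac{\langle\Lambda^\sharp,\mathcal L(M)\rangle}{32\chi}=\langle\Xi,M\rangle-\xi .$$

By (b), $\mathcal A\Xi=0$. By (3.3), this affine function is at most $G(M)$, that is,

$$\langle X_0+\Xi,M\rangle-\operatorname{tr}\psi(M)\le\operatorname{tr}\varphi(X_0)+\xi\quad\text{for all }M.$$

The conjugate of $\operatorname{tr}\psi$ is $\operatorname{tr}\varphi$, extended by $+\infty$ outside $-I\preceq X\preceq I$ [Lew96]. So $X_0+\Xi$ is feasible, and

$$F(X_0+\Xi)\le F(X_0)-(\langle\Xi,C\rangle-\xi).$$

Let $\Delta$ be the difference between $F(X_0)$ and the optimal value. At the last call, $D(y)\ge\max(\varepsilon/2,\Delta-\varepsilon/2)\ge\max(\varepsilon,\Delta)/2$. The decrease of $F$ is therefore at least $\max(\varepsilon,\Delta)/(256\chi)$.

We repeat with $X=X_0+\Xi$. Mixing with $\bar X$ increases $F$ by at most $4\kappa n2^{-3L}$, which is less than half this decrease. The process stops after $O(\chi L)$ rounds, and a union bound controls the failure probability.

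If $\bar X$ is unknown, compute the least-norm solution of $\mathcal AX=b$ in $O(d^3)$ operations. Its norm is at most $\sqrt n$. Use it as the interior point for an auxiliary problem on $[-2\sqrt n,2\sqrt n]$, with $C=0$ and $\varphi(\tau)=(|\tau|-1+1/\kappa)_+$. The optimal value is zero. Solving to accuracy $\varepsilon/(2\kappa)$ gives a matrix satisfying (A3) with $2\kappa$ in place of $\kappa$. ∎

## 4. A dual algorithm

We now prove Theorem 3.1. The difficulty is that a rank-one change of a slack matrix can change the Newton matrix in every direction; see [JKL+20, Subsection 1.2.4]. We therefore make a quasi-Newton matrix one of the variables of a potential function. Each update is then paid for by a decrease of that potential.

### 4.1. The potential

Let $\nu$ be the order of $\mathbf M$ plus $m+1$. Set

$$\mu=\nu L^4,\qquad\gamma=L^6,\qquad\eta=L^{-7},\qquad\delta=\eta^2,$$

and take an odd integer $p=\Theta(L)$ with $2^p\ge\mu$. Scale $\mathbf M$ so that $Z_0=\mathbf M(y_0)_++I$ has trace $\mu$. Then $\mu-\nu\le D(y_0)\le\mu$.

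For $z=(y,\zeta)$ and $Z\succeq0$, put

$$S=\zeta Z_0+Z-\mathbf M(y),\qquad q=\zeta\mu+2\operatorname{tr}Z .$$

If $S\succeq0$ and $\zeta\ge0$, then

$$D(y)\le\zeta\mu+\operatorname{tr}Z=(\zeta\mu+q)/2.\tag{4.1}$$

Let $E(z)=\sum z_iE_i$ be the part of $S$ that is linear in $z$. By (3.2), the linear part of $\mathbf M(y)$ has eigenvalues of both signs with magnitude at least $2^{-O(L)}|y|$. Adding a multiple of $Z_0\succeq I$ cannot shrink both. This bounds first $|y|$ and then $|\zeta|$ in terms of $\|E(z)\|$, so

$$\|E(z)\|\ge2^{-O(L)}|z|.\tag{4.2}$$

The state consists of $z$, $Z$, a quasi-Newton matrix $W\succ0$ of order $m+1$, a scaling $N\succ0$, and two symmetric *centers* $\hat S,\hat Y$. The matrices $Z,N,\hat S,\hat Y$ have the block structure of $\mathbf M$. Define

$$Y=\sum_{i,j}W_{ij}E_iNE_j,\qquad B=\hat S-\hat Y,\qquad U_1=S-\hat S,\qquad U_2=Y-\hat Y,$$

$$\Psi=\operatorname{tr}(BN)^{-1}+\operatorname{tr}(BN)^{-p},\qquad\Lambda=-\nabla_B\Psi,\qquad T=\Lambda+N,\qquad H_{ij}=\operatorname{tr}(TE_iNE_j).$$

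With $\|U\|_T^2=\operatorname{tr}(TUNU)$, the potential is

$$\Phi=q+\Psi-\langle\Lambda,U_1-U_2\rangle+\gamma\bigl(\|U_1\|_T^2+\|U_2\|_T^2\bigr)+\langle N,Y\rangle+\log\det N-\log\det W .$$

Note that $\langle T,Y\rangle=\operatorname{tr}(WH)$ and $h^\top Hh=\|E(h)\|_T^2$.

Given a factorization $N=\Sigma\Sigma^\top$, *normalized coordinates* replace $S,Y,B,U_k,E_i$ by $\Sigma^\top(\cdot)\Sigma$, and $\Lambda,T,N$ by $\Sigma^{-1}(\cdot)\Sigma^{-\top}$. In these coordinates,

$$N=I,\qquad T=I+B^{-2}+pB^{-p-1},\qquad\|U\|_T=\|T^{1/2}U\|.$$

We use them unless the original coordinates are mentioned.

Start from $z=(y_0,1)$, $Z=0$, $\hat S=S$, $\hat Y=0$, and $N=2S^{-1}$ in the original coordinates. Take $W=(\delta/\operatorname{tr}H)I$. The initial potential is $\Phi_0\le\mu+O(\nu L)$. The matrix $N$ will only decrease, so $N\preceq2I$ in the original coordinates. We maintain

$$B\succeq I/2,\qquad\|U_k\|_2\le2\eta,\qquad\zeta\ge1-L^{-2},\qquad\Phi\le\Phi_0.\tag{4.3}$$

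**Lemma 4.1.** *Suppose that (4.3) holds with $B\succeq I/4$ in place of $B\succeq I/2$. Then $S\succ0$ and*

$$q+\Psi/2\le\Phi+O(\nu L)\le\mu+O(\nu L).$$

*Consequently $\Psi\le4\mu/L^2$, and $B\succeq I/2$.*

*Proof.* We have $S=B+U_1-U_2+Y\succeq I/8$. Also $|\langle\Lambda,U_1-U_2\rangle|\le16\eta p\Psi\le\Psi/2$.

Return to the original coordinates. By (3.2) and (4.1), $\|S\|\le2^{O(L)}(1+q)$. Hence $N\succeq S^{-1}/8\succeq2^{-O(L)}(1+q)^{-1}I$. By (4.2),

$$\langle N,Y\rangle\ge2^{-O(L)}(1+q)^{-2}\operatorname{tr}W .$$

The last three terms of $\Phi$ thus sum to at least $-O(\nu(L+\log(1+q)))$. Since $\Phi\le\Phi_0$, this forces $\log(1+q)=O(L)$, and the displayed inequality of the lemma follows. Finally, $q\ge(1-L^{-2})\mu$ gives $\operatorname{tr}(BN)^{-p}\le\Psi\le4\mu/L^2\le2^p$. ∎

### 4.2. Five moves

We use the standard guarantee for the power method. On a positive semidefinite matrix of order $2^{O(L)}$, $O(L)$ iterations from a fresh Gaussian vector reach $0.99$ times the largest eigenvalue. The failure probability is $2^{-cL}$ for any fixed $c$. The analysis below assumes that all such calls succeed.

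For each block, let $\varrho=\max_k\|T^{1/2}U_k\|_2$, computed in that block.

**Algorithm 1.** Repeatedly perform the first move whose search succeeds.

1. *Center move.* Search for a block with an estimate $\varrho'\in[\varrho/2,\varrho]$ satisfying $\varrho'\ge\eta/4$, and apply Lemma 4.2 to it. An unsuccessful search certifies $\varrho\le\eta$ in every block.
2. *Quasi-Newton move.* Search for $h$ with $h^\top W^{-1}h=1$ such that $\lambda=h^\top Hh$ is at least $2$ or at most $1/2$. Add $\alpha hh^\top$ to $W$, with $\alpha=-\delta/\lambda$ in the first case and $\alpha=\delta$ in the second. An unsuccessful search certifies $W^{-1}/4\preceq H\preceq4W^{-1}$.
3. *Scaling move.* Search for a unit vector $u$ in one block with $|B^{-j}u|\le8^{-j}$ for $1\le j\le p$. Put $Y_u=\sum W_{ij}E_iuu^\top E_j$, $\lambda=\langle T,Y_u\rangle$ and $\alpha=\delta/(1+\lambda)$. Replace $N=I$ by $I-\alpha uu^\top$. An unsuccessful search certifies $B\preceq32I$.
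4. *Shift move.* In the original coordinates, search for a unit vector $u$ in one block with $\lambda=u^\top Tu\ge8$. Add $(\delta/\lambda)uu^\top$ to $Z$. An unsuccessful search certifies $T\preceq16I$ in those coordinates.
5. *Descent move.* Let $g=\nabla_z\Phi$. If $g^\top Wg>\eta^2$, add $-\delta Wg/(g^\top Wg)^{1/2}$ to $z$. If $\zeta$ reaches $1-L^{-2}$ along this step, stop there and return $y$.

If no move applies, return the multiplier of Subsection 4.3.

All searches use the power method. For move 2, apply it to $H$ in coordinates where $W=I$, and then to $4I-H$.

For move 3, apply it to $I-B^{-1}/2$ in each block. If $B$ has an eigenvalue above $32$, then $O(L)$ iterations reduce the component of $u$ on eigenvalues below $16$ to norm at most $32^{-p}$. This gives $|B^{-j}u|\le16^{-j}+2^j32^{-p}\le8^{-j}$.

**Lemma 4.2.** *In move 1, one can find a change of rank at most two in one center that decreases $\Phi$ by at least $\eta\delta/2$. It increases neither $\|U_k\|_2$, and it changes $B$ by $O(\delta)$ in norm.*

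*Proof.* All matrices are restricted to the chosen block. The spectrum of $T$ lies in $[1,2^{O(L)}]$. Cover this range by the $O(L^3)$ points $\tau=(1+L^{-2})^j$, and set

$$f_\tau(t)=\Bigl(\frac{4\tau t}{(\tau+t)^2}\Bigr)^{L^4}=\cosh\bigl(\tfrac12\log(t/\tau)\bigr)^{-2L^4}.$$

On this range,

$$f_\tau\le1,\qquad(t/\tau)^{\pm1/2}f_\tau\le2,\qquad|t-\tau|f_\tau\le L^{-2}\sqrt{t\tau},\qquad t\le4\sum_\tau\tau f_\tau^2 .$$

Let $\sigma=\max_{k,\tau}\sqrt\tau\,\|U_kf_\tau(T)\|_2$. The last inequality gives $\varrho^2\le O(L^3)\sigma^2$. The power method finds $U=U_k$, a grid point $\tau$, and $u=f_\tau(T)v$ with $|v|=1$, such that $\sigma/2\le\sqrt\tau|Uu|\le\sigma$. Then

$$u^\top TU^2u=\tau|Uu|^2+(U(T-\tau I)u)^\top Uu\ge\frac{\sigma^2}4-\frac{\varrho\sigma}{L^2}=\Omega(\varrho^2/L^3).$$

Moreover, $|u|\le1$, $|T^{1/2}u|\,|Uu|\le4\varrho$ and $|T^{1/2}Uu|\le\varrho$.

Put $\alpha=\delta/\varrho'\le4\eta$, and change the center so that $U$ becomes

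$$U-\Delta=(I-\alpha uu^\top)\,U\,(I-\alpha uu^\top).$$

This does not increase $\|U\|_2$. We have $e:=\|\Delta\|_T=O(\alpha\varrho)=O(\delta)$. With $T$ held fixed,

$$\|U-\Delta\|_T^2-\|U\|_T^2=-2\alpha\,u^\top(TU^2+UTU)u+O(\alpha^2\varrho^2)\le-\Omega(\alpha\varrho^2/L^3).\tag{4.4}$$

It remains to account for the change of $B$. Follow the segment $B_t=B\pm t\Delta$, with corresponding residuals $U_{k,t}$. Write $T_t=J_tJ_t^\top$, where

$$J_t=\bigl[\,I,\ B_t^{-1},\ \sqrt p\,B_t^{-(p+1)/2}\,\bigr].$$

Since $B_t\succeq I/4$, the divided-difference formula in an eigenbasis of $B_t$ gives

$$\|\dot J_t\|\le6p\|\Delta J_t\|\le6pe\,(1+\|J_t-J_0\|).$$

Hence $\|\dot J_t\|$ and $\|J_t-J_0\|$ are at most $12pe$. The rank of $\dot J_t$ is $O(p)$, so $\|\dot J_t\|_1=O(p^2e)$. Also $\|U_{k,s}J_t\|_2=O(\varrho)$ for all $s,t\in[0,1]$.

The matrix $B+U_1-U_2$ is constant along the segment. The derivative of $\Psi-\langle\Lambda,U_1-U_2\rangle$ is therefore

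$$-2\langle\dot J_t,(U_{1,t}-U_{2,t})J_t\rangle=O(p^2e\varrho).$$

Replacing $T_0$ by $T_1$ in the quadratic terms costs $O(\gamma\eta p^2e\varrho)$. Both contributions are $O(L^2\alpha\varrho^2)$. In contrast, (4.4) multiplied by $\gamma$ gains $\Omega(L^3\alpha\varrho^2)$. Since $\alpha\varrho^2\ge\eta\delta/4$, the lemma follows. ∎

**Lemma 4.3.** *Every move preserves (4.3). Every move, except a final shortened descent move, decreases $\Phi$ by at least $\eta\delta/2$.*

*Proof.* Move 1 was just treated. The others start with $\|T^{1/2}U_k\|_2\le\eta$. If $P\succeq0$ and $\langle T,P\rangle\le\delta$, then $T\succeq I$ gives

$$\|P\|_T\le\delta,\qquad|\operatorname{tr}(TPU_k)|\le\|T^{1/2}P^{1/2}\|\,\|P^{1/2}\|\,\eta\le\eta\delta .$$

Thus

$$\gamma\bigl(\|U_k\pm P\|_T^2-\|U_k\|_T^2\bigr)\le3\delta/L.\tag{4.5}$$

*Move 2.* The matrix $Y$ changes by $\alpha E(h)^2$, and $|\alpha|\lambda\le\delta$. By (4.5), the change of $\Phi$ is at most

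$$\alpha\lambda-\log(1+\alpha)+3\delta/L\le-\delta/4.$$

*Move 3.* The new inverse of $N$ is $I+\alpha'uu^\top$, with $\alpha'=\alpha/(1-\alpha)$. Expanding the products and using $|B^{-j}u|\le8^{-j}$ shows that $\operatorname{tr}(BN)^{-j}$ grows by at most $8^{-j}((1+\alpha')^j-1)$. So $\Psi$ grows by at most $\alpha/2$. The same expansion shows that $\Lambda$ and $T$ change by $O(\alpha)$ in nuclear norm.

The term $\log\det N$ falls by at least $\alpha$. The matrix $Y$ falls by $\alpha Y_u$, so $-\langle\Lambda,U_1-U_2\rangle+\langle N,Y\rangle$ falls by at least $\alpha\lambda-O(\alpha\eta)$. In the quadratic terms, decreasing $N$ can only help, the change of $T$ costs $O(\gamma\eta^2\alpha)$, and (4.5) covers the change of $U_2$. The total change is at most

$$-\alpha/2-\alpha\lambda+O(\delta/L)\le-\delta/4 .$$

*Move 4.* Since $u^\top\Lambda u\ge\lambda-2$, the change is at most $(4-\lambda)\delta/\lambda+3\delta/L\le-\delta/4$.

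*Move 5.* The potential is a convex quadratic in $z$, with Hessian $2\gamma H$. A full step changes it by at most $-\eta\delta+4\gamma\delta^2\le-\eta\delta/2$. A shortened step does not increase it.

After moves 2–5, $\|U_k\|_2\le\eta+2\delta$. Renormalizing with a smaller $N$ preserves this bound. After any move $B\succeq I/4$, so Lemma 4.1 restores $B\succeq I/2$. ∎

By Lemma 4.1, $\Phi\ge-O(\nu L)$. The algorithm therefore stops after $O(\mu/(\eta\delta))=dL^{O(1)}$ moves.

### 4.3. From dual iterates to a multiplier

Suppose the algorithm stops at $\zeta=1-L^{-2}$. By (4.1) and Lemma 4.1,

$$D(y)\le\Bigl(1-\frac1{2L^2}\Bigr)\mu+O(\nu L)\le\Bigl(1-\frac1{4L^2}\Bigr)D(y_0).$$

This is case (a) of Theorem 3.1.

Otherwise, no move applies. Solve $Hh=g$, so that $\|E(h)\|_T^2=g^\top H^{-1}g\le4\eta^2$. Set

$$\Lambda^\sharp=\Lambda-\gamma(TU_1+U_1T)+\tfrac12\bigl(TE(h)+E(h)T\bigr).$$

The definition of $g$ gives $\langle\Lambda^\sharp,E_i\rangle=\partial q/\partial z_i$. In other words, $\langle\Lambda^\sharp,\mathbf M(y)\rangle$ is independent of $y$, and $\langle\Lambda^\sharp,Z_0\rangle=\mu$.

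For every vector $u$,

$$|u^\top(\Lambda^\sharp-\Lambda)u|\le(2\gamma\eta+2\eta)\,u^\top Tu.$$

Since $B\preceq32I$, we have $T\preceq1025\Lambda$. Hence $0\preceq\Lambda^\sharp\preceq2T$, and so $\Lambda^\sharp\preceq32I$ in the original coordinates. Furthermore,

$$\langle\Lambda^\sharp,S\rangle\le2\langle T,B+U_1-U_2\rangle+2\operatorname{tr}(WH)=O(\nu+p\Psi)\le\mu/4 .$$

It follows that

$$\langle\Lambda^\sharp,\mathbf M(y)\rangle=\zeta\mu+\langle\Lambda^\sharp,Z\rangle-\langle\Lambda^\sharp,S\rangle\ge\mu/4\ge D(y_0)/4.$$

This is case (b).

### 4.4. Cost of the moves

Everything is stored in the original coordinates. In a block of order $k$, collect the rank-one factors of all the $E_i$, including those of $Z_0$, in a $k\times O(d)$ matrix $V$. With $\circ$ the entrywise product,

$$Y=V\bigl(\widetilde W\circ V^\top NV\bigr)V^\top,\tag{4.6}$$

where $\widetilde W$ repeats the entries of $W$ with the appropriate signs. Replacing $N$ by $T$ in (4.6) gives the quadratic form that defines $\lambda$ in move 3. The contribution of the block to $H$ consists of signed sums of entries of $(V^\top TV)\circ(V^\top NV)$.

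*Stored quantities.* We store $H$, together with $W$ and a factor of $W$. For each block we store the centers, $Z$, $B^{-1}$, $T$, $N$, a factor of $N$ and its inverse, the inverses $(T+\tau N)^{-1}$ on the grid of Lemma 4.2, and the matrices $V^\top TV$ and $V^\top NV$. Initialization costs $kd^2L^{O(1)}$ per block, hence $d^3L^{O(1)}$ in all. The same bound covers the final computation of $\Lambda^\sharp$.

*Updates.* A move changes these block matrices in at most one block. By telescoping the products defining $\Lambda$, each change has rank $O(p)$, and its factors cost $O(p^2)$ matrix–vector products. Woodbury's formula updates the inverses. The contribution of that block to $H$ is then recomputed. All this costs $d^2L^{O(1)}$.

*Gradient.* Write $U_1=U_1^0+E(z)$. Then

$$g_i=\partial q/\partial z_i-\langle\Lambda,E_i\rangle+2\gamma\operatorname{tr}(TU_1^0NE_i)+2\gamma(Hz)_i .$$

The matrices $\Lambda$ and $TU_1^0N$ undergo only the low-rank changes just described. So $g$ is maintained exactly at the same cost.

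*Searches.* A product with $U_1$, $B^{-1}$ or $T$ costs $O(kd)$ in a block of order $k$. These matrices can therefore be tested in all blocks before each move. A product with $U_2$ costs $O(d^2)$ per block by (4.6), so we test $U_2$ only when necessary.

A block that passes its test has $\|T^{1/2}U_2\|_2\le\eta/2$. It is retested after every center or scaling move in that block. Otherwise, only move 2 affects this quantity, and it does so by at most $|\alpha|\,\|E(h)\|_T^2$, restricted to the block. These amounts sum to at most $\delta$ over all blocks.

Using $O(L)$ Gaussian probes, we overestimate each amount within a factor of four, with failure probability $2^{-cL}$. This costs $d^2L^{O(1)}$ for all blocks together. We accumulate the estimates and retest a block when its total since its last test exceeds $\eta/2$. This keeps the guarantee stated in move 1. The number of tests of $U_2$ is at most the number of blocks plus a constant times the number of moves.

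There are $dL^{O(1)}$ moves and tests of $U_2$, each costing $d^2L^{O(1)}$. A union bound over the random calls completes the proof of Theorem 3.1. ∎

## 5. Semidefinite least-squares

### 5.1. Projection onto a spectrahedron

**Corollary 5.1.** *Assume (A2), and suppose that some $\bar X$ satisfies $\mathcal A\bar X=b$ and $I/\kappa\preceq\bar X\preceq\kappa I$. Let $X^\star$ solve*

$$\min\{\tfrac12\|X-C\|^2:\mathcal AX=b,\ X\succeq0\}.$$

*With probability at least $1-\varepsilon$, a feasible $X$ with $\|X-X^\star\|\le\varepsilon$ can be computed in $(n+r)^3L^{O(1)}$ operations.*

*Proof.* We have $\|X^\star\|\le2\|C\|+\|\bar X\|\le\rho:=3\kappa\sqrt n$. Substitute $X=\rho(I+X')$ and take $\varphi(\tau)=\rho^2(1+\tau)^2/2$. Assumptions (A1)–(A3) then hold with a parameter polynomial in $n\kappa$. Apply Theorem 1.1 with accuracy $\varepsilon^2/2$, and use strong convexity. ∎

**Example 1 (correlation matrices).** For $\mathcal A=\operatorname{diag}$ and $b=(1,\dots,1)^\top$, we have $r=n$ and $\bar X=I$. The cost is

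$$n^3\log^{O(1)}\bigl(n(2+\|C\|)/\varepsilon\bigr)$$

for every symmetric $C$. Strict complementarity is not needed.

**Example 2 (covariance matrices).** The calibration problem of [Mal04, Subsection 5.4] prescribes the trace and the variances of $k$ portfolios, so $r=n+k$. If it is strictly feasible and its constraints are independent, its cost is nearly cubic in $n+k$. Under the same assumptions, Theorem 1.1 also allows an upper bound on the eigenvalues.

**Example 3 (other objectives).** Under (A2) and (A3), the choice $\varphi(\tau)=|\tau|$ gives nuclear norm minimization over a spectral box. The choice $\varphi=0$ gives linear semidefinite programs with eigenvalue bounds on both sides. The von Neumann entropy is covered after replacing $\tau\log\tau$ near zero by a tangent line.

### 5.2. Other methods

*Projection methods.* The methods of [Hig02], [Mal04] and [QS06] use at least one spectral decomposition per iteration. The last one converges quadratically near the nearest correlation matrix. We know of no polylogarithmic global iteration bound for any of them.

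*Interior points.* The standard analysis [NN94] gives about $\sqrt n$ iterations, each of at least cubic cost in conventional arithmetic. Quadratic objectives are treated in [TTT07]. For linear programming, partial updating [Kar84] removes this square-root factor from the total cost [Gon89, Vai90]. Theorem 1.1 does so for matrix problems with $r=O(n)$.

A separate line of work accelerates linear semidefinite programming by fast matrix multiplication [JKL+20, HJS+22, SZ26]. In that model, with exponent $\omega<5/2$, the usual bound $n^{\omega+1/2}$ for linear programs over correlation matrices is already subcubic. We do not improve on such bounds.

*Cutting planes.* These methods apply to any convex $\varphi$ and need about $m$ subgradients of the dual function [Vai96, LSW15]. For $m$ and $r$ of order $n$, this gives about $n^4$ conventional operations, or $n^{\omega+1}$ with fast multiplication. Theorem 1.1 improves on this for every $\omega>2$.

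**Remark 5.2 (origin of the tools).** Solving a convex problem through a sequence of coarse models goes back to [HS90] for separable objectives, and is also the principle of the iterative refinement in [AKPS19]. The terms $\operatorname{tr}(WH)-\log\det W$ in $\Phi$ combine the quasi-Newton potential of [BN89] with the volumetric idea of [Vai96, Ans00]. Paying for rank-one preconditioner updates with a potential appears in [DH07, Vla23].

**Remark 5.3 (limits).** The powers of $L$ are large, the implementation above may use nearly cubic storage, and rounding errors are not analyzed. We make no claim of practical superiority over existing codes. The bound is nearly cubic in $n$ only when the total rank $r$ is nearly linear in $n$.
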